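# Efficient Compression of Small-World Structures, and Recovery of the Ring for Exponents Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small-world graph is easy to compress when the positions of its vertices are known, but an encoder for graph structures sees only an unlabelled copy. We consider a ring on $n$ vertices, with independent chords whose probabilities decay as the power $a\in(0,1)$ of their length. The parameters are known, and the mean degree grows faster than $\log n$ and is $O(n^{1-a-\zeta})$ for some $\zeta>0$. For every $a$, we give a randomized polynomial-time code whose expected length exceeds the structural entropy by $O(n)$. We then show that, when $a$ exceeds an absolute constant $a_0<1$, all but $o(n)$ edges of the hidden ring can be found in polynomial time, although they form a vanishing fraction of the graph. In that range the redundancy can be reduced to $\delta n$, for any fixed $\delta>0$.

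## 1 Introduction

The purpose of this work is to find out how well an efficient algorithm can compress the structure of a small-world graph. The *structure* $S_n$ of a random graph $G_n$ is its unlabelled version. An encoder for structures receives an arbitrarily relabelled copy of $G_n$, and the decoder must return an isomorphic graph. The expected code length is at least the structural entropy $H(S_n)$, and the excess is called the *redundancy*.

Kontoyiannis, Lim, Papakonstantinopoulou and Szpankowski [1] studied the model ${\rm SW}(a,b_n)$: a ring with independent chords, decay exponent $a\in(0,1)$, and mean degree about $2b_n$. They proved that it is asymmetric, found $H(S_n)$ up to $o(nb_n)$, and showed that $H(G_n|S_n)\le n\log b_n+O(n)$. They left open the design of efficient, near-optimal codes.

**Hidden geometry.** An encoder that knew the ring could code each pair of vertices with its true probability. However, the ring is a Hamiltonian cycle hidden among many more chords. Short cycles do not reveal it, since for $b_n=n^{o(1)}$ almost all neighbourhoods of fixed radius are trees. When the chords are uniform ($a=0$) and the degree grows, no algorithm can recover even a positive fraction of the ring [2].

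**Contributions.** We assume that $a$ and $b_n$ are known, that $b_n/\log n\to\infty$, and that $b_n=O(n^{1-a-\zeta})$ for some $\zeta>0$. The last condition is slightly stronger than the condition $b_n=o(n^{1-a})$ of [1].

Theorem 3.3 gives a polynomial-time code with redundancy $O(n)$ for every $a\in(0,1)$. For comparison, $H(S_n)$ has order $nb_n\log n$.

Our main result is Theorem 4.1. It says that, for $a$ above an absolute constant $a_0<1$, a polynomial-time algorithm finds all but $o(n)$ edges of the ring. For these exponents, Theorem 4.8 reduces the redundancy to $\delta n$ for any fixed $\delta>0$. We do not compute $a_0$, and the constants in these two algorithms are far too large for practical use.

**Prior work.** Efficient structural codes are known for Erdős–Rényi graphs [3] and for block models whose partition is given [4]. In neither case is there a geometry to infer. Choosing the labelling that minimizes the total logarithmic edge length is NP-hard for general graphs [5].

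Kleinberg [6] asked whether a small-world network can be separated into its base graph and its long-range links. Fraigniaud, Lebhar and Lotker [7] treated base graphs with high clustering, which a ring does not have. Hidden cycles and nearest-neighbour graphs in homogeneous noise are studied in [2, 8, 9]. For a cycle among uniform chords, almost exact recovery requires mean chord degree at most $1/2$ [2]. Approximate vertex positions for other classes of kernels are estimated in [10, 11], and parameter inference for several ring models is studied in [12]. We know of no earlier efficient near-optimal code, or ring recovery guarantee, for ${\rm SW}(a,b_n)$.

Several of our ingredients are borrowed. Refining a rough order with fresh data follows [10, 11]. Saving label information through a spanning tree is a known device; see, e.g., [13]. The amplification of weak information along trees is the Kesten–Stigum phenomenon, in the robust form of Janson and Mossel [14]. Path-counting matrices and their norm bounds come from [15, 16]. The 2-factor relaxation and its analysis by alternating paths appear in [2, 8].

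**Paper organization.** Section 2 fixes notation. Section 3 orders the vertices approximately and turns any accurate order into a code. Section 4 recovers the ring and improves the code. The more technical proofs are in the Appendix.

## 2 Preliminaries: The Model and Edge Splitting

### 2.1 Graphs, structures and codes

Let $V=\mathbb Z_n$, with circular distance $|u-v|$, and put $\alpha=1-a$. The graph $G_n\sim{\rm SW}(a,b_n)$ contains the *ring* $\mathcal R$ of all pairs at distance one. Each pair at distance $k\ge2$ is independently joined by a *chord* with probability
$$p(k)=ck^{-a},\qquad c=\alpha b_n(2/n)^\alpha .$$
We set $p(0)=p(1)=0$. Throughout, $a$ is fixed and, for some fixed $\zeta>0$,
$$b_n/\log n\to\infty,\qquad b_n=O(n^{1-a-\zeta}).\tag{1}$$

The natural unit of length is $m=c^{-1/\alpha}$. By (1) we have $c=O(n^{-\zeta})$, $m=o(n)$, and $m\ge n^\zeta$ for large $n$. Define
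$$t(L)=\frac2\alpha\Big(\frac Lm\Big)^\alpha,\qquad \pi_A(v)=\sum_{u\in A}p(|u-v|).$$
The mean number of chords of length at most $L$ at a vertex is at most $t(L)$, with asymptotic equality when $L/m$ is constant. Also,
$$\pi_A(v)\le t(|A|),\qquad p(k)\le t(L)/L\quad\text{for }k\ge L.\tag{2}$$

A *structural code* has a randomized encoder, which maps any copy of $G_n$ into a prefix-free set of words. Its decoder is deterministic and always returns a graph isomorphic to $G_n$. Lengths are measured in nats. Every algorithm begins by renaming the vertices uniformly at random.

An *order* is a bijection $\sigma:V\to\mathbb Z_n$. Its *errors* are $\varepsilon_v=|\sigma(v)-v|$, measured after a rotation or reflection chosen in the analysis.

The letter $C$ denotes absolute constants, while $O(\cdot)$ and "polylog" may depend on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We use the standard inequalities of Chernoff, Bernstein, Hoeffding and McDiarmid. We also use Le Cam's bound: a sum of independent ${\rm Bern}(p_i)$ variables is within total variation distance $\sum p_i^2$ of ${\rm Po}(\sum p_i)$.

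### 2.2 Edge splitting

Our algorithms assign each edge independently to one of several *classes*, and read the classes in turn. The *rate* of a class is the probability of being assigned to it. The *past* consists of the true vertex names, the classes already read, and the other coins already used.

Suppose the classes already read have total rate $s$, and the next has rate $\eta$. Given the past, the pairs not yet seen as edges belong to the next class independently. A possible chord does so with probability $\eta p/(1-sp)=(1+O(c))\eta p$.

By Chernoff's bound, w.o.p.,
$$\text{every vertex has at most }6t(L)+\log^2n\text{ chords of length at most }L,\text{ for all }L.\tag{3}$$
We only consider pasts consistent with (3). If a set $B$, determined by the past, lies within distance $L$ of $v$, then the number of new chords from $v$ to $B$ has conditional mean
$$\eta\big[\pi_B(v)+O(c\,t(L)+c\log^2n)\big].\tag{4}$$

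## 3 Compression with Linear Redundancy

### 3.1 Ordering the vertices

Let $K_0$ be a large absolute constant, and put $m_1=(K_0/(a\alpha))^{8/\alpha}m$. The following proposition is proved in the Appendix.

**Proposition 3.1 (SW ordering).** *Assume (1). A polynomial-time algorithm, reading classes of total rate at most $1/2$, finds an order $\sigma$ with the following properties on an event $\mathcal E$ of overwhelming probability.*

*(i) All errors are at most $5m(\log n)^{8/\alpha}$.*

*(ii) For $\ell\ge2m_1$, call $v$ an $\ell$-stray if $\varepsilon_v>\ell/10$. Each arc of length $\ell$ contains $v$ or $\sigma(v)$ for at most $(\phi(\ell/m)+o(1))m$ strays $v$. Here $\phi\le1$ depends only on $a$ and decays faster than every power.*

*(iii) For an absolute constant $C_0\ge2$ and any $k$ distinct vertices,*
$$E\Big[\mathbb I_{\mathcal E}\prod_{i=1}^k(1+\varepsilon_{v_i}/m_1)^6\Big]\le C_0^k .$$
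*This remains true conditionally on the presence of any given vertex-disjoint chords.*

### 3.2 From an order to a code

**Lemma 3.2.** *Assume (1). There is a finite function $K(\delta)$, depending only on $a$ and tending to zero as $\delta\to0$, with the following property. Suppose a polynomial-time algorithm finds an order $\tau$ with $E\sum_v\varepsilon_v\le\delta mn$. Then there is a polynomial-time structural code with redundancy at most $K(\delta)n$ for large $n$.*

**Proof.** Rotate $\tau$ uniformly at random, and divide the circle into cells of equal length $\mu=n/\lceil n/(\sqrt\delta m)\rceil$. Let $\Delta_{uv}$ be the circular distance between the indices of the cells containing $\tau(u)$ and $\tau(v)$. Put $\hat d_{uv}=\mu(1+\Delta_{uv})$ and $\hat p_{uv}=c\hat d_{uv}^{-a}$, so that
$$|\tau(u)-\tau(v)|\le\hat d_{uv}\le|\tau(u)-\tau(v)|+2\mu .\tag{5}$$
All losses will be bounded in terms of $J=\Upsilon+2\Xi$, where
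$$\Upsilon=\sum_{e\in\mathcal R}\Delta_e,\qquad \Xi=\sum_{\text{chords }uv}\log\Big(1+\frac{2\mu+\varepsilon_u+\varepsilon_v}{|u-v|}\Big).$$

*The size of $J$.* Averaging over the rotation gives $E\Upsilon\le(n+2\delta mn)/\mu\le3\sqrt\delta\,n$.

Fix $\nu\in(\alpha,1)$. For $x\ge1$ and $y\geq 0$ we have $\log(1+xy)\le\nu^{-1}x^\nu\log(1+y^\nu)$. Hence
$$\Xi\le\nu^{-1}\sum_v(1+\varepsilon_v/\mu)^\nu X_v,\qquad X_v=\sum_{u:\,uv\text{ a chord}}\log\big(1+(\mu/|u-v|)^\nu\big).$$
The summands of $X_v$ are independent. For each $j\geq1$, their $j$th moments add up to at most
$$2c\mu^\alpha\int_0^\infty x^{-a}\log^j(1+x^{-\nu})\,dx=O(\delta^{\alpha/2}).$$
So every moment of $X_v$ is bounded in $n$ and tends to zero with $\delta$. By Hölder's inequality, the same is true of $EJ/n$.

*The code.* The encoder finds a spanning tree $Y$ minimizing $\sum_{e\in Y}\Delta_e$. This sum is at most $\Upsilon$. A chord with $\Delta_e=0$ contributes at least $\log2$ to $\Xi$. Thus $Y$ has at most $J$ chords, and hence at most $2J+2$ leaves.

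The encoder sends the depth-first contour of $Y$, the cell of its root, and the cell differences along its edges. The contour has $O(J+1)$ runs, and the differences have absolute sum at most $J$. Run-length coding therefore costs $O(J\log(2+n/J)+\log n)$, which is concave in $J$.

Both parties now name the vertices in depth-first order and know every $\hat p_{uv}$. The pairs outside $Y$ are sent by arithmetic coding, as independent ${\rm Bern}(\hat p_{uv})$ variables. With $\psi(p)=\log((1-p)/p)$, this costs at most
$$\sum_{\text{chords}}\psi(\hat p_e)+\Big[\sum_{e\in\mathcal R}\psi(\hat p_e)-\sum_{e\in Y}\psi(\hat p_e)\Big]-\sum_{\text{pairs}}\log(1-\hat p_{uv})+O(1).$$
We compare this with
$$H(G_n)=E\sum_{\text{chords}}\psi(p_e)-\sum_{\text{pairs}}\log(1-p_{uv}).$$
Since $\psi(\hat p)-\psi(p)\le2\log^+(p/\hat p)$, the sum over chords loses at most $2\Xi$, by (5). Since $\tau$ is a bijection, (5) also shows that the sum over pairs loses $O(cn)$. Finally,
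$$\psi(\hat p_e)=\log(\mu^a/c)+a\log(1+\Delta_e)+O(c),$$
and $|Y|=n-1$, so the bracket is at most $\Upsilon+o(n)$. The total expected length is thus at most
$$H(G_n)+O\big(EJ\cdot\log(2+n/EJ)\big)+o(n).\tag{6}$$

*The lower bound on $H(S_n)$.* Given $S_n$, the renamed input and the coins are independent of $G_n$. Once the ring is identified in the input, at most $2n$ possibilities remain for $G_n$. So $H(G_n|S_n)$ is at most $\log(2n)$ plus the expected cost of describing $\mathcal R$.

Fix $x\in(0,1/2]$. Describe $\mathcal R$ using the product law that selects an edge with probability $1-x$ if $\Delta_e=0$, and $x/(1+\Delta_e)$ otherwise. The ring edges cost at most $2xn+(1+\log(1/x))\Upsilon$. The chords with $\Delta_e=0$ cost at most $2\Xi\log(1/x)$. By (5), any other chord costs at most
$$\mu/\hat d_{uv}\le\min\{1,(2\mu+\varepsilon_u+\varepsilon_v)/|u-v|\},$$
which is at most twice its term in $\Xi$. Therefore
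$$H(G_n|S_n)\le2xn+(1+\log(1/x))EJ+\log(2n).$$
Take $x=\min\{1/2,EJ/n\}$, and combine this with (6) and $H(S_n)=H(G_n)-H(G_n|S_n)$. □

By Proposition 3.1(iii), $\sigma$ has mean error $O(m)$. The lemma now gives our first result.

**Theorem 3.3 (SW compression).** *For every $a\in(0,1)$, under (1), there is a randomized polynomial-time structural code for ${\rm SW}(a,b_n)$ with expected length at most $H(S_n)+O(n)$.*

## 4 Recovery of the Ring

A *2-factor* is a spanning subgraph in which every degree equals two.

**Theorem 4.1 (SW ring recovery).** *There is an absolute constant $a_0<1$ such that the following holds for every $a\in(a_0,1)$, under (1). Given any relabelled copy of $G_n\sim{\rm SW}(a,b_n)$, a randomized polynomial-time algorithm outputs a 2-factor $F$ with $E|F\setminus\mathcal R|=o(n)$.*

The order $\sigma$ resolves distances down to $m_1$. At that scale a vertex still has about $T=t(m_1)$ chords, far too many for a 2-factor to single out the ring. We first descend to a scale at which the mean number of chords is small. The descent locates only a small fraction of the vertices, but it does so in every part of the circle. That suffices to weight the edges so that a minimum-weight 2-factor is almost correct.

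### 4.1 Local estimates

Throughout this section, $\alpha$ is below a sufficiently small absolute constant. In particular, $T\le\alpha^{-10}$. Put
$$t_0=(1000C_0^2)^{-1},\qquad \Lambda=\log(1/\alpha),\qquad \eta=e^{-\Lambda^2}.$$
We *reserve* $\lfloor\Lambda\rfloor$ classes of rate $\eta$. All other edges are called *main*. They have total rate $\theta\ge1-\eta\Lambda$, they are read first, and $\sigma$ is computed from them. Fair coins divide the vertices into two *sides*.

Let $\ell^*=20m(\log n)^{8/\alpha}$. An edge $uv$ is a *base* edge if $|\sigma(u)-\sigma(v)|\le\ell^*$. On $\mathcal E$, all edges of true length at most $\ell^*/2$ are base edges. All base edges lie in the graph $G^*$ of edges of true length at most $2\ell^*$, whose degrees are polylogarithmic by (3).

A vertex is *tangled* if its ball in $G^*$ contains a cycle. The radius is a constant, as large as the context requires. Every short cycle contains a chord. Bounding the probability of that chord by $c$, and summing over the other edges, gives
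$$\Pr(v\text{ is tangled})\le c\cdot{\rm polylog}\,n.\tag{7}$$

We need three lemmas, all proved in the Appendix. The first allows the main edges to be reused. Call a function on $V$ or $V^2$ *tame* if it is $O(1)$ and changes by $O((d/m)^\alpha)$ when one argument moves by $d$, with fixed implied constants.

**Lemma 4.2.** *Let $\Phi_\rho(v)$ be determined by a ball of fixed radius about $v$ in $G^*$, with its true names, classes and sides, and by the values of a tame function $\rho$ on that ball. Suppose $|\Phi_\rho(v)|\le n^{O(1)}$. Suppose also that, under (3), it is polylogarithmically bounded and polylogarithmically Lipschitz in $\rho$ for the supremum norm. Then w.o.p., simultaneously for all tame $\rho$ and all arcs $I$ of length at most $m\cdot{\rm polylog}\,n$,*
$$\sum_{v\in I}\Phi_\rho(v)=\sum_{v\in I}E\Phi_\rho(v)+o(m),$$
*where the expectation is taken with $\rho$ held fixed.*

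The second lemma gives very noisy, but almost unbiased, indicators of short arcs.

**Lemma 4.3.** *Fix $\delta>0$ and a constant multiple $L$ of $m$. There are a constant $r_0$ and, on $\mathcal E$, at most $n$ pairs $(W_i,h_i)$ with the following properties. The sets $W_i$ are computable from $\sigma$, and the functions $h_i:V\to[0,1]$ are determined by $\sigma$ and the true names.*

*(i) For an absolute constant $C_1$, each $h_i$ is supported on an arc of at most $C_1L$ vertices, and $\sum_ih_i\le C_1$. On every arc of length $L$, some $h_i$ is identically one.*

*(ii) Each $W_i$ has size $O(m)$ and meets at most $r_0$ of the sets $W_j$.*

*(iii) From any one reserved class we can compute functions $g_i=O(1)$ supported on $W_i$. Given the past, the values of each $g_i$ are independent, and $\|E[g_i\mid{\rm past}]-h_i\|_2^2\le\delta m/r_0$.*

The third lemma says that a walk using a long chord rarely ends in a small prescribed set. Write $Q(u,v)$ for the probability that $uv$ is an edge.

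**Lemma 4.4.** *(i) Let $A_1,A_2,\dots$ be disjoint sets of size at most $S$, a constant multiple of $m$. Then*
$$\sum_v\pi_{A_i}(v)^2\le CS\,t(S)^2,\qquad \sum_i\pi_{A_i}(v)^2\le Ct(S)^2 .$$
*The functions $\pi_{A_i}$ and $\kappa(u,v)=\sum_i\pi_{A_i}(u)^2\pi_{A_i}(v)^2$ are tame.*

*(ii) Let $j\le\alpha^{-1/2}$ and $t(L_+)\le T^2$. Let $\kappa\ge0$ be any kernel with row and column sums at most $S$. Then*
$$\sum\kappa(v_0,v_j)\prod_{l=1}^jQ(v_{l-1},v_l)\le\exp(\alpha^{-2/3})\,S/L_+ .$$
*The sum is over sequences in which one specified entry is fixed and some step is longer than $L_+$. If the fixed entry is $v_0$, only the row sums are needed.*

### 4.2 Landmarks

**Definition 4.5.** An *$(L,q)$-atlas* is a family of polynomially many sets, called *landmarks*, all on the same side. Each has size at most $L/q$. For every vertex $x$, some landmark, said to *serve* $x$, has at least $qL$ vertices within distance $L$ of $x$.

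By Proposition 3.1(ii), the sets $\{v:|\sigma(v)-s|\le2m_1\}$, $s\in\mathbb Z_n$, restricted to one side, form an $(m_1,1/5)$-atlas w.o.p.

Given an atlas with $t(L)\ge t_0/2$, read a reserved class. A vertex $v$ on the opposite side is *marked by* the landmark $A$ if at least five new edges join it to $A$. Given the past, distinct vertices receive their marks independently, and
$$\Pr(A\text{ marks }v\mid{\rm past})\le\pi_A(v)^2.\tag{8}$$
This holds even if one chord at $v$ is conditioned to be present, because two further chords are still needed.

If $A$ serves $x$, and $v$ is on the opposite side with $|v-x|\le L$, then
$$\Pr(A\text{ marks }v\mid{\rm past})\ge q_1:=(\eta q)^6 .\tag{9}$$
Indeed, by (4) and Le Cam's bound, the number of new chords asymptotically dominates a Poisson variable of mean $\eta q\alpha t_0/10$.

Let $\lambda(t)$ be the larger root of $\lambda^2=(1+t)\lambda+t$, and put $y(L)=\log\lambda(t(L))$. This is the growth rate of paths whose chords have length at most $L$.

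To see this, describe a path by a word in clockwise steps, anticlockwise steps and chords, in which opposite ring steps are never adjacent. Give each chord weight $t$. The transfer matrix $\left(\begin{smallmatrix}1&t\\2&t\end{smallmatrix}\right)$ has eigenvector $(1,1+1/\lambda)$ with eigenvalue $\lambda$. So the words of length $j$ have total weight between $\lambda^j$ and $2\lambda^j$.

Note that $\lambda(t)\le t+2$. The function $\log\lambda(t)$ is concave and vanishes at zero, so
$$L_2/L_1\ge\big(y(L_2)/y(L_1)\big)^{1/\alpha}\qquad\text{for }L_2\ge L_1.\tag{10}$$

**Proposition 4.6 (Descent).** *Suppose $L/m$ and $q$ are fixed, with $t_0\le t(L)\le T$ and $\log(1/q)\le\alpha^{-1/4}$. From an $(L,q)$-atlas and two reserved classes we can compute, in polynomial time and w.o.p., an $(L',(\eta q)^{102})$-atlas with $y(L')=0.9\,y(L)$.*

**Proof.** Write $y=y(L)$, and define $L_\pm$ by $y(L_-)=0.8y$ and $y(L_+)=1.1y$. Put
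$$R=\lceil16y^{-1}\log(1/q_1)\rceil,\qquad N_j=500R^3e^{1.1yj}.$$
Then $q_1^{-16}\le e^{yR}\le q_1^{-17}$ and $R\le C\log(1/q_1)\le C\alpha^{-1/4}$.

Use the first class for marks, and treat each landmark $A$ separately. Call a vertex *light* if, for every $0\le j\le R$, at most $N_j$ main base paths of length $j$ lead from it to vertices marked by $A$. For marked $u,v$, let $X_{uv}$ count the main base paths of length $R$ from $u$ to $v$ whose vertices are all light. The other entries of $X$ are zero. The matrix $X$ is symmetric, with row sums at most $N_R$.

*Step 1: $X$ has small norm on trees.* Let $X'$ count only the paths lying in a given rooted subtree of the main base graph. Put $U_j(w,u)=1$ if $u$ is marked and its $j$th ancestor $w$ is light, and $U_j(w,u)=0$ otherwise. The matrix $U_jU_j^{\mathsf T}$ is diagonal, with entries at most $N_j$. Splitting each path at its highest vertex gives $0\le X'\le\sum_jU_j^{\mathsf T}U_{R-j}$ entrywise. Hence
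$$\|X'\|\le\beta:=\sum_{j=0}^R\sqrt{N_jN_{R-j}}\le CR^4e^{0.55yR}.\tag{11}$$

*Step 2: $X$ is large on short arcs.* Let $A$ serve $x$, and let $I$ be the arc of length $L'/C_1$ centred at $x$. We claim that w.o.p.
$$\mathbb I_I^{\mathsf T}X\,\mathbb I_I\ge q_1^2e^{0.8yR}L'/C.\tag{12}$$

Consider the directed main paths $\gamma$ of length $R$ that start in the middle half of $I$, use no chord longer than $L_-$, and have both ends on the side opposite to $A$. By (10), they stay in $I$. Their expected number is at least $(1-o(1))\theta^Re^{0.8yR}|I|/8$, and $\theta^R\ge1/2$. By (7), those with a tangled start contribute $o(m)$, and we discard them.

Put $\rho=\min\{1,\pi_A^2\}$. For $w\in\gamma$, let $Y_{w,j}$ be $2$ plus the sum of $\rho$ over the endpoints of main paths of length $j$ from $w$ in $G^*$. The term $2$ allows for the ends of $\gamma$. By (8), (9) and Markov's inequality, the conditional probability that $\gamma$ is counted in $X$ is at least
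$$q_1^2\Big(1-\sum_{w\in\gamma}\sum_{j\le R}Y_{w,j}/N_j\Big)_+ .\tag{13}$$

First regard $A$ as a fixed set of size at most $L/q$. From any vertex, the paths of length $j$ with no chord longer than $L_+$ have expected total $\rho$-weight at most $2e^{1.1yj}$. By Lemma 4.4 and (10), the other paths have expected weight at most
$$C\exp(\alpha^{-2/3})\,T^2q^{-1}(1.1)^{-1/\alpha}\le1.$$
In a tree, a path from $w$ follows $\gamma$ for some steps and then leaves it for good. So the conditional mean of $Y_{w,j}$ given $\gamma$, restricted to untangled starts, is at most $14Re^{1.1yj}$. The double sum in (13) then has mean at most $1/8$.

The sum of (13) over $\gamma$ therefore has mean at least $q_1^2e^{0.8yR}L'/C$. By Lemma 4.2, it is w.o.p. within $o(m)$ of its mean for all such sets at once, including the actual landmark $A$.

Finally, given the past, the left side of (12) depends on $m\cdot{\rm polylog}\,n$ independent marks, each with polylogarithmic influence. McDiarmid's inequality gives (12).

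*Step 3: removing the noise.* Apply Lemma 4.3 at length $L'/C_1$, using the second class. Then choose $\delta'>0$ small, and choose a polynomial $P$ such that
$$0\le P\le1\text{ on }[-N_R,N_R],\qquad P\le\delta'\text{ on }[-\beta,\beta],\qquad P\ge\tfrac12\text{ on }[2\beta,N_R].$$
None of these choices depends on $n$. Compute $f_i=P(X)g_i$.

If $v$ is not tangled at radius $R\deg P$, then column $v$ of $P(X)$ has norm at most $\delta'$, by (11). By (7) and Lemma 4.2, w.o.p. only $o(m)$ vertices of $W_i$ are tangled. Put $\bar g_i=g_i-E[g_i\mid{\rm past}]$. Independence gives
$$E\big[\|P(X)\bar g_i\|_2^2\mid{\rm past}\big]=O(\delta'^2m)+o(m),$$
where the constant in the first term does not depend on $\delta'$.

The matrix $P(X)^2$ has bounded absolute row sums. So, by McDiarmid's inequality, this squared norm is w.o.p. within $o(m)$ of its mean. Put $s=q_1^8$. Since $\|P(X)\|\le1$, taking first $\delta$ and then $\delta'$ small ensures that
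$$\|f_i-P(X)h_i\|_2\le s\sqrt{L'}/4 .\tag{14}$$

*Step 4: the new landmarks.* Output every set $A'=\{v:f_i(v)\ge s/4\}$ of size at most $32L'/s^2$, as $A$ and $i$ vary. At an unmarked vertex, $f_i(v)=P(0)g_i(v)$. So for small $\delta'$ these sets lie on the side opposite to $A$.

Given $x$, let $A$ serve it, and choose $h=h_i$ equal to one on $I$. Its support is an arc of at most $L'$ vertices containing $x$. We have $z\le2\beta+2N_RP(z)$ on $[-N_R,N_R]$. Since $X$ has nonnegative entries, (11) and (12) give
$$h^{\mathsf T}P(X)h\ge\frac{h^{\mathsf T}Xh-2\beta L'}{2N_R}\ge\frac{q_1^2e^{-0.3yR}}{CR^3}\,L'\ge sL'.$$
By (14), $h^{\mathsf T}f_i\ge3sL'/4$ and $\|f_i\|_2^2\le2L'$. Hence $|A'|\le32L'/s^2$ and $\sum_{v\in A'}h(v)f_i(v)\ge sL'/2$. By Cauchy–Schwarz, $A'$ contains at least $s^2L'/8$ vertices of the support of $h$. Since $s^2/32\ge(\eta q)^{102}$, the proposition follows. □

The next lemma, proved in the Appendix, removes the overlaps between landmarks.

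**Lemma 4.7.** *Fix $L/m$, and fix $q$ below a small absolute constant. From an $(L,q)$-atlas and two reserved classes we can compute, in polynomial time and w.o.p., a $(3C_1L,q^4)$-atlas with disjoint landmarks.*

### 4.3 The minimum-weight 2-factor

**Proof of Theorem 4.1.** Start from the $(m_1,1/5)$-atlas and apply Proposition 4.6 as long as $t(L)>t_0$. This takes at most $C\log\Lambda$ steps, so $\log(1/q)$ stays below $\Lambda^C$. For small $\alpha$ there are enough reserved classes, and the condition on $q$ holds at every step. Then apply Lemma 4.7.

Since $\log\lambda(t)$ lies between $1.9t$ and $2t$ for $t\le t_0$, we obtain a disjoint $(L,q)$-atlas with
$$t_0/2\le t(L)\le2t_0,\qquad\log(1/q)\le\alpha^{-1/4}.$$
The expectations below are restricted to the overwhelming event that $\mathcal E$ holds and these steps succeed.

Use one more class for marks. Put $R=2\lceil C_2\log(1/q_1)\rceil$, with $C_2$ a large absolute constant. A base edge is *certified* if it is the middle edge of a path of length $2R+1$ whose other edges are main base edges and whose ends are marked by a common landmark. We call such a path a *witness*.

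With $\omega(x)=\log(1+x/m_1)$ and $W=\log(T/t_0)$, give each base edge the weight
$$w(uv)=\big\lceil\omega(|\sigma(u)-\sigma(v)|)+W\,\mathbb I\{uv\text{ is not certified}\}\big\rceil .$$
The output $F$ is a minimum-weight 2-factor of the base graph, which can be found in polynomial time [17]. If there is none, we output any 2-factor of $G_n$.

*Reduction to alternating paths.* Fix $k$. Let $\gamma$ range over directed base paths with $2k$ edges that alternate between chords and ring edges, starting with a chord. Let $\Gamma(\gamma)$ be the weight of its ring edges minus the weight of its chords. We will show that
$$E\sum_\gamma e^{\Gamma(\gamma)}\le K\,2^{-k}n+o(n),\tag{15}$$
with $K$ independent of $k$.

This implies the theorem. The set $F\triangle\mathcal R$ splits into closed alternating trails. Orient them, and take the $2k$ consecutive edges starting at each chord. This gives $|F\setminus\mathcal R|$ walks, whose values of $\Gamma$ add up to $k(w(\mathcal R)-w(F))\ge0$.

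A walk that repeats a vertex starts at a tangled vertex. By (7), such walks contribute $o(n)$ in expectation to $\sum(1+|\Gamma|)$. The other walks are distinct paths. Since $1+\Gamma\le e^\Gamma$, (15) gives $E|F\setminus\mathcal R|\le K2^{-k}n+o(n)$, and $k$ is arbitrary.

To prove (15), define $L_+$ by $t(L_+)=4t_0$, so that $L_+\ge2^{1/\alpha}L$. A chord is *long* if it is longer than $L_+$. Put $z(d)=1$ for $d\le L_+$, and $z(d)=e^{-W-\omega(d)}$ otherwise. Since $\sum_up(|u|)e^{-\omega(|u|)}\le2T$, we have $\sum_up(|u|)z(|u|)\le6t_0$. If $Z(\gamma)$ is the product of $z$ over the lengths of the chords of $\gamma$, then
$$E\sum_\gamma Z(\gamma)\le n(12t_0)^k.\tag{16}$$

Let $U$ count the uncertified ring edges of $\gamma$, and let $U'$ count its certified long chords. Subadditivity of $\omega$ gives
$$e^{\Gamma}\le e^{2k}Z\,e^{WU}e^{WU'}\prod_{v\in\gamma}(1+\varepsilon_v/m_1)^2\le e^{2k}Z\Big[\prod_{v\in\gamma}(1+\varepsilon_v/m_1)^6+e^{3WU}+e^{3WU'}\Big].$$
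We estimate the three terms in turn, leaving aside the factor $e^{2k}$.

*Position errors.* The chords of $\gamma$ are vertex-disjoint. By Proposition 3.1(iii) and the calculation in (16), the first term contributes at most $n(12t_0)^kC_0^{2k+1}$.

*Uncertified ring edges.* Paths having two ring edges within distance $3R$ on the circle contribute $O(cn)=o(n)$. Condition on the presence of any other path $\gamma$.

For each of its ring edges $\{x,x+1\}$, explore to depth $R$ from $x+1$. Use only main edges outside $\gamma$ that are clockwise ring steps or chords of length at most $L/(2R)$. Do the same from $x$, with anticlockwise steps. Every chord has probability at most $c$. So, with probability $1-o(1)$, these explorations are disjoint and can be coupled with independent branching processes with offspring law
$${\rm Bern}(\theta)+{\rm Po}\big(\theta\,t(L/(2R))\big).$$
The offspring mean is at least $1+t_0/8$.

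In each process, the first $R/2$ ring steps are present except with probability at most $R(1-\theta)$. Consider the subtrees attached to these ring vertices by chords. By the second moment method, there is an absolute $c_1>0$ with the following property. Each ring vertex independently has probability at least $c_1$ of producing at least $e^{c_1R}$ vertices in generation $R$ on the side opposite to the atlas.

All these vertices lie within distance $L$ of $x$, so (9) applies to the landmark serving $x$. Hence any $j$ specified ring edges of $\gamma$ are all uncertified with probability at most $\xi^j+o(1)$, where
$$\xi=2\big[R(1-\theta)+(1-c_1)^{R/2}+\exp(-q_1e^{c_1R})\big]\le e^{-\Lambda^2/2}\le e^{-3W}.$$
Expanding $e^{3WU}$ over subsets of the ring edges shows that the second term contributes at most $n(24t_0)^k+o(n)$.

*Certified long chords.* Paths with a tangled start contribute $o(n)$. For the others, number the chords along $\gamma$ and divide them into residue classes modulo $2R$. Some class contains at least $U'/(2R)$ certified long chords, so
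$$e^{3WU'}\le\sum_{\mathcal J}e^{6RW|\mathcal J|}\,\mathbb I\{\text{all chords in }\mathcal J\text{ are long and certified}\},$$
where $\mathcal J$ ranges over the at most $2^k$ sets contained in a single class.

Fix $\mathcal J$. The witnesses of its chords are vertex-disjoint, and together with $\gamma$ they form a tree. Each witness can overlap $\gamma$ in at most $(R+1)^2$ ways.

Condition on the past before the marks, and on the presence of $\gamma$. By (8), the probability that the two ends of each witness share a mark is at most the product of $\kappa$ over these pairs of ends. Here $\kappa$ is the kernel of Lemma 4.4(i), whose row and column sums are at most $CL/q$.

We must therefore sum $Z(\gamma)\prod\kappa$ over all such trees in $G^*$. The kernel depends on the graph, but it is tame. By Lemma 4.2, applied to arcs of length $m$, it suffices to bound the expectation for each fixed $\kappa$, at a cost of $o(n)$.

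Sum out the vertices, beginning at the far end of $\gamma$. Outside the witnesses, a ring edge gives a factor $2$ and a chord gives a factor at most $6t_0$. Each witness is bounded by Lemma 4.4(ii), with its first vertex along $\gamma$ fixed. The result is at most $n(12t_0)^k\xi_1^{|\mathcal J|}$, where
$$\xi_1=C(R+1)^2(6t_0)^{-2R-1}\exp(\alpha^{-2/3})\,q^{-1}2^{-1/\alpha}.$$
Since $R\le C\alpha^{-1/4}$ and $W\le C\Lambda$, we have $\xi_1\le e^{-6RW}$ for small $\alpha$. The third term thus contributes at most $n(24t_0)^k+o(n)$.

Our choice of $t_0$ gives $12e^2C_0^2t_0<1/2$. This proves (15). □

### 4.4 Compression with small redundancy

**Theorem 4.8 (SW near-optimal compression).** *Let $a\in(a_0,1)$ and assume (1). For every fixed $\delta>0$, there is a randomized polynomial-time structural code for ${\rm SW}(a,b_n)$ whose expected length is at most $H(S_n)+\delta n$ for all large $n$.*

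**Proof.** By Lemma 3.2, it suffices to find, for every large fixed integer $r$, an order with mean error $O(m/\sqrt r)$. In this proof the implied constants do not depend on $r$.

Cut $\sigma$ into blocks of equal length $\ell\sim rm$, and use the first reserved class. For a vertex $v$, let $B$ be the next block but one. Let $B'$ be $B$ without its $\ell$-strays. Count the edges of this class from $u$ to $B$, and average over the vertices $u$ within distance $r^{10}$ of $v$ in $F$. Sorting each block by these averages gives an order $\tau$.

Call $v$ *good* if three conditions hold. Its neighbourhood in $F$ is the true arc about $v$. No vertex in or next to that arc is a stray. The average over that arc is within $r^{-3}$ of $\eta\pi_{B'}(v)$.

Under the second condition, (2) and (4) show that the average over the true arc has conditional mean $\eta\pi_{B'}(v)+O(\phi(r)^\alpha)+o(1)$. Its conditional variance is $O(r^{-9})$. By Chebyshev's inequality, Theorem 4.1 and Proposition 3.1(ii), the expected number of vertices that are not good is $O(r^{-3}n)+o(n)$.

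For two non-strays in one block at distance more than $m/r$, the values of $\eta\pi_{B'}$ are in the right order and differ by at least $\eta r^{-2}/C$. So two such good vertices are sorted correctly. The expected number of inversions of $\tau$ within blocks is therefore $O(nm/r)$.

An inversion between blocks is an inversion of $\sigma$, so its positions under $\sigma$ differ by at most $\varepsilon_u+\varepsilon_v$. Pairs with both errors at most $r^{1/4}m$ give $O(\sqrt r\,m^2)$ inversions per block boundary. The remaining pairs give at most $\sum_v4\varepsilon_v\mathbb I\{\varepsilon_v>r^{1/4}m\}$, whose mean is $O(nm/\sqrt r)$ by Proposition 3.1(iii).

By identity (17) in the Appendix, the total error is at most twice the number of inversions. Its mean is thus $O(nm/\sqrt r)$. □

## 5 Conclusions

Under (1), and with known parameters, small-world structures can be compressed in polynomial time with bounded redundancy per vertex. For exponents close to one, almost the whole ring can be found efficiently, and the redundancy per vertex can be made arbitrarily small.

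Two questions remain. The first is to find the least exponent at which efficient ring recovery is possible, and to decide whether unlimited computation lowers it. The second is whether redundancy $o(n)$ is efficiently achievable for every $a\in(0,1)$.

## Appendix: Proofs

**Proof of Proposition 3.1.**

*An initial order.* Read a class of rate $1/8$, with adjacency matrix $M$. The matrix $EM$ is circulant. Uniformly for $0\le k\le n/2$, its eigenvalue at frequencies $\pm k$ is $cn^\alpha(w_k+o(1))/8$, where
$$w_k=2\int_0^{1/2}x^{-a}\cos(2\pi kx)\,dx .$$
This follows from the $L^1$ convergence of the rescaled kernel to $|x|^{-a}$. For $k\ge1$, integration by parts gives
$$w_k=2a(2\pi k)^{-\alpha}\int_0^{\pi k}x^{-1-a}\sin x\,dx.$$
The last integral is an alternating sum of decreasing terms. Hence $0<w_k\le k^{-\alpha}w_1$, and clearly $w_1<w_0$. So the frequencies $\pm1$ give the second and third eigenvalues, separated from the rest by a gap of order $b_n$.

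The matrix Bernstein inequality [18] gives $\Pr(\|M-EM\|>x)\le2n\exp(-x^2/(Cb_n+x))$. Thus $\|M-EM\|=o(b_n)$ w.o.p. By the Davis–Kahan theorem, the corresponding spectral projections of $M$ and $EM$ differ by $o(1)$ in norm. The two eigenvectors therefore give unit complex numbers $z_v$ which, after a rotation or reflection, equal $e^{2\pi iv/n}+o(1)$ for all but $o(n)$ vertices.

Read a second class of rate $1/8$, and sum $z_u$ over the new neighbours $u$ of each $v$. By (2), (4) and Bernstein's inequality, w.o.p. every such sum is $cn^\alpha(w_1e^{2\pi iv/n}+o(1))/8$. Sorting by argument gives an order $\sigma$ with all errors $o(n)$.

Lift $\sigma$ to a bijection of $\mathbb Z$ with $\sigma(v+n)=\sigma(v)+n$. Its mean displacement is an integer, which a rotation makes zero. Then
$$\sigma(v)-v=\#\{u>v:\sigma(u)<\sigma(v)\}-\#\{u<v:\sigma(u)>\sigma(v)\}.\tag{17}$$
Indeed, the difference between the two sides does not depend on $v$, and both sides average to zero over a period. Permuting positions within blocks preserves the mean displacement, and so preserves (17).

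*Refinement.* There is one stage for each $L=n/16,n/32,\dots$ with $L\ge m_1$. Put $D=(L/m)^\alpha$, so that $D\ge(K_0/(a\alpha))^8$. A stage has two passes. The first cuts the positions into blocks of length $L$, and the second uses these blocks shifted by $L/2$.

Each pass reads a class of rate $\eta_L=D^{-1/2}$. These rates add up to at most $1/4$. The *score* of $v$ is the number of new edges from $v$ to the next block but one. Each block is then sorted by increasing score.

Let $B'$ consist of the vertices in that reference block that have not yet failed. A previously unfailed vertex *fails* if its score differs from $\eta_L\pi_{B'}(v)$ by more than $\eta_LaD/2000$. Put $\delta_L=\exp(-K_0D^{1/4}/\alpha)$. This is at most $(m/L)^{20}$, and it decays faster than every power of $L/m$.

Let $\mathcal E$ be the event that:

- the initial order is accurate, and (3) holds for the edges read;
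- each pass produces at most $12L\delta_L+\log^2n$ failures in every arc of length $L$;
- no vertex fails while $D\ge\log^8n$.

*Deterministic part.* We show by induction that the following holds before each pass at stage $L$, as long as the conditions in $\mathcal E$ have held so far:
$$\text{unfailed vertices more than }L/20\text{ apart are in the right order, and unfailed vertices have error at most }L/10.\tag{18}$$

A pass moves each vertex by at most $L$. So a vertex that fails at stage $L'$ has error at most $5L'$ from then on. The number of failed vertices in one block, or inverted with one unfailed vertex, is therefore at most
$$C\sum_{L'\ge m_1}(L'\delta_{L'}+\log^2n)\le m.$$
By (17), the first assertion of (18) thus implies the second.

Under (18), we have $|B'|\ge L/2$, and its distances from the unfailed vertices being scored lie in $[0.8L,3.2L]$. If two of those vertices satisfy $u<v-L/40$, then
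$$\pi_{B'}(v)-\pi_{B'}(u)\ge\frac L2\cdot\frac L{40}\cdot ac(3.2L)^{-1-a}\ge\frac{aD}{820}.$$
They are therefore sorted correctly unless one of them fails. Pairs in different blocks keep their order. So (18) survives the first pass.

Suppose an unfailed pair more than $L/40$ apart is inverted after both passes. After the first pass it was inverted and separated by a boundary of each block system, so its positions differed by at least $L/2$. But by (18) they differed by at most $L/5$. This contradiction proves (18) at scale $L/2$.

*Probabilistic part.* Condition on a past as above. The scores use disjoint sets of pairs, so they are independent. By (2) and (4), the mean score differs from $\eta_L\pi_{B'}(v)$ by at most $\eta_L(2t(m)+o(D))+3$. The term $2t(m)$ covers the failed vertices of the reference block. The term $3$ covers two ring edges and one conditioned chord.

This difference is at most $\eta_LaD/4000$, and the variance is at most $2\eta_LD$. Bernstein's inequality bounds the failure probability by $2\exp(-a^2\sqrt D/C)\le\delta_L$. Chernoff's bound now shows that $\mathcal E$ holds w.o.p.

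At the end, unfailed vertices have error at most $m_1/5$. Part (i) follows. An $\ell$-stray must have failed at a stage $L\ge\ell/50$, and summing the failure counts gives (ii).

By successive conditioning, the probability that $\mathcal E$ holds and given vertices fail at given passes is at most the product of the corresponding $\delta_L$. This remains valid with conditioned vertex-disjoint chords. The expectation in (iii) is thus at most
$$\Big(2^6+2\sum_L(6L/m_1)^6\delta_L\Big)^k\le C_0^k.\qquad\square$$

**Proof of Lemma 4.2.** Fix $\rho$ and $I$. Assign each pair to one of its ends, and group the randomness by vertex. The sum depends on $m\cdot{\rm polylog}\,n$ independent variables. On configurations satisfying (3), it is polylogarithmically Lipschitz for the Hamming distance.

Extend it from these configurations with the same Lipschitz constant. This changes its mean by $o(1)$. By McDiarmid's inequality, the probability that (3) holds and the deviation exceeds $m^{2/3}$ is at most $\exp(-m^{1/4})$.

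On an arc of length $m\cdot{\rm polylog}\,n$, the tame functions have a $(\log n)^{-K}$-net of size $\exp({\rm polylog}\,n)$, for every fixed $K$. A union bound over this net and over the arcs completes the proof. □

**Proof of Lemma 4.3.** Let $r$ be a large constant. The implied constants here do not depend on $r$, except in the final bounds on $|W_i|$ and $g_i$.

Cut the positions into blocks of equal length $\ell\sim rm$. For the block $[s,s+\ell)$, put
$$W=\sigma^{-1}[s-10\ell,s+11\ell),\qquad B=\sigma^{-1}[s+20\ell,s+21\ell),$$
and let $B'$ be $B$ without its $\ell$-strays.

On the arc $I=[s-11\ell,s+12\ell]$, the function $\mu(v)=\eta\pi_{B'}(v)$ is increasing. Its increments are within an absolute factor of $\eta c\ell^{-a}$. Choose $\xi=C\eta r^{-a}L/m$ so that $\mu$ varies by at most $\xi$ over distance $L$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to one on $[-2,2]$ and supported in $[-3,3]$. For each integer $j$ with $j\xi\in\eta r^\alpha[23^{-a},18^{-a}]$, pair $W$ with the function
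$$h(v)=\chi(\mu(v)/\xi-j)\,\mathbb I_I(v).$$
For large $r$, this range of $j\xi$ covers the values of $\mu$ on $[s,s+\ell)$. Also, each $h$ is supported on an arc of at most $CL$ vertices inside $[s-6\ell,s+6\ell]$. Parts (i) and (ii) follow, with $r_0=O(r)$.

Polynomials are dense in $C^2$ of a compact interval. So there is a finitely supported function $g^*$ on the nonnegative integers such that
$$h^*(x):=Eg^*({\rm Po}(x))=e^{-x}\sum_kg^*(k)x^k/k!$$
is within $r^{-2}$ of $\chi(x/\xi-j)$ in $C^2[0,2t(rm)]$. For $v\in W$, let $g(v)$ be $g^*$ applied to the number of new edges from $v$ to $B$. These values are conditionally independent, because $W$ and $B$ are disjoint.

By (4) and Le Cam's bound, the number of new chords from $v$ to $B$ is within total variation distance $o(1)$ of ${\rm Po}(\eta\pi_B(v))$. Adding one or two ring edges replaces $h^*$ by $h^*+h^{*\prime}$ or $h^*+2h^{*\prime}+h^{*\prime\prime}$, respectively. So the conditional mean of $g(v)$ is always $O(r^2)$, however large $g^*$ may be.

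Suppose $v\in W$, and neither $v$ nor its ring neighbours are strays. Then no ring edge joins $v$ to $B$. Moreover, $\pi_B(v)-\pi_{B'}(v)=O(\phi(r)^\alpha)+o(1)$ by (2). Hence the conditional mean of $g(v)$ is within $r^{-2}+O(r\phi(r)^\alpha)+o(1)$ of $h(v)$.

Only $O(\phi(r)m)+o(m)$ other vertices lie in $W$ or in the support of $h$. The total squared error is therefore $O(r^{-3}m)+o(m)$. This is at most $\delta m/r_0$ for large $r$. □

**Proof of Lemma 4.4.** (i) Split $p$ into its parts at distances at most $S$ and greater than $S$. The near part has sum at most $t(S)$. The far part has sum of squares at most $Ct(S)^2/S$. Young's convolution inequality, applied to each part, gives the first bound.

For the second bound, the near contributions add up over $i$ to at most $t(S)$, by disjointness. By Cauchy–Schwarz, the squares of the far contributions add up to at most $Ct(S)^2$.

Tameness follows from these bounds, disjointness, and the estimate $\sum_u|p(|u|)-p(|u+d|)|\le Ct(d)$.

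(ii) Suppose the longest step has length in $(2^iL_+,2^{i+1}L_+]$, and choose its place in one of $j$ ways. Bound its probability by $t(2^iL_+)/(2^iL_+)$, using (2). The other steps, together with the link $\kappa$, form a tree, which we sum towards the fixed vertex. Each step gives at most $t(2^{i+1}L_+)+2$, and $\kappa$ gives at most $S$. The total is at most
$$\frac{jS}{L_+}\sum_{i\ge0}2^{-i}\big[2^{(i+1)\alpha}(T^2+2)\big]^j\le\exp(\alpha^{-2/3})\frac S{L_+},$$
since $j\le\alpha^{-1/2}$ and $T\le\alpha^{-10}$. □

**Proof of Lemma 4.7.** Apply Lemma 4.3 at length $3L$, with $\delta$ small. The two classes give estimates $g_i$ and $\tilde g_i$ of the same functions $h_i$. By Hoeffding's inequality, the sum of either estimate over a previously determined set is w.o.p. within $o(m)$ of its conditional mean.

For each $i$, choose a landmark maximizing the sum of $g_i$, and let $A_i$ be its intersection with $W_i$. Call $i$ *relevant* if $h_i$ equals one on some arc of length $3L$. For such $i$, the atlas property gives $\sum_{v\in A_i}h_i(v)\ge qL/2$.

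Divide the vertices into *atoms*, according to which of the sets $A_j$ contain them. Each $A_i$ consists of at most $2^{r_0}$ atoms. Index $i$ *keeps* an atom of $A_i$ if the average of $\tilde g_i$ on it is at least $q^2/8$. Each vertex then joins one of the indices that keep its atom, if there are any, uniformly and independently. This defines disjoint sets of size at most $L/q$.

Call an atom *accurate* if, for every $A_j$ containing it, the averages of $\tilde g_j$ and $h_j$ on it differ by at most $q^2/16$. By Lemma 4.3(ii) and (iii), the inaccurate atoms of $A_i$ have total size at most $Cq^{-4}\delta m+o(m)$.

Accurate atoms that $i$ does not keep carry $h_i$-mass at most $3qL/16$. So, for relevant $i$, the accurate atoms that it keeps carry mass at least $qL/4$. An accurate atom is kept by at most $16C_1/q^2$ indices, because $\sum_jh_j\le C_1$. Hence w.o.p. at least $q^3L/(128C_1)$ vertices of the support of $h_i$ join $i$.

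Every vertex lies in the support of a relevant $h_i$, and these supports are arcs of at most $3C_1L$ vertices. The lemma follows. □
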